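# INITIALIZATION CAN DEFEAT EVERY EVALUATION BOUND FOR BFGS WITH BISECTION ON A REGULARIZED PINBALL LOSS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The cost of a line-search method includes every trial point it rejects. Recent work shows that initialization alone selects among infinitely many linear rates per trial for BFGS on a regularized pinball loss. Those runs lie on an invariant line, and nearby runs are known to follow them only for a finite time. We study how large the effect can become off that line, in exact arithmetic and with the doubling–bisection line search. For unit regularization, identity initial matrix, dimension at least two, and an explicit range of tilts and line-search parameters, it is unlimited. Given any sequence tending to zero, every neighborhood of every regime in the known hierarchy contains starts whose best value after $N$ trials exceeds that sequence for infinitely many $N$. We then show that such starts are exceptional. For every tilt, positive Armijo parameter, positive definite quadratic regularizer, and positive definite initial matrix, almost every start converges linearly per trial. Its asymptotic rate is bounded away from one by a constant that depends only on the tilt and the two line-search parameters, and not on dimension or conditioning.

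## 1 INTRODUCTION

Quasi-Newton methods are often applied to nonsmooth losses, where their cost is measured in objective evaluations. For BFGS with an Armijo–weak-Wolfe search, experiments show linear convergence in this measure (Lewis & Overton, 2013; Guo & Lewis, 2018). Anonymous (2026) recently proved that the rate can depend on the starting point. On a convex regularized pinball loss, that paper constructs initializations $\sigma_m^+a$, $m\ge1$, whose runs repeat a fixed pattern of line-search decisions. Their rates per trial are pairwise distinct and decrease to $1/2$.

However, all of these regimes converge linearly, and all stay on one invariant line. Nearby starts reproduce any fixed number of their decisions, but what happens afterward is left open. Could a start off the line be much slower than every start in the hierarchy? For typical starts, could the asymptotic spread in cost grow with the dimension?

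We answer yes to the first question and no to the second. Both answers turn on iterates that land very close to the kink. On the invariant line, such an iterate is nearly optimal, so the long search that follows it has already been paid for. Off the line, it can be close to the kink and comparatively far from optimal. The search then spends many trials and gains almost nothing.

Our contributions are:

- **Arbitrarily slow initializations.** Take unit regularization, $H_0=I$, dimension $d\ge2$, tilt $2<u\le5/2$, and Armijo parameter $0\le c_1<(u-2)/u$. We construct starts, arbitrarily near each $\sigma_m^+a$, that violate any prescribed convergence bound at infinitely many trial counts (Theorem 3.4). The objective and optimizer stay fixed.

- **Dimension-free evaluation complexity.** For every $u>0$ and $0<c_1<c_2<1$, almost every start converges linearly per trial. The asymptotic rate has a bound depending only on $(u,c_1,c_2)$ (Corollary 4.4).

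- **Size of the exceptional set.** Under the assumptions of the previous item, the starts that fail to converge linearly per trial have Hausdorff dimension zero on each line parallel to $a$. Even they achieve a linear rate along a subsequence, provided no trial lands exactly on the kink (Theorem 4.3 and Corollary 4.4).

## 2 RELATED WORK

**Initialization and slow regimes.** Anonymous (2026) is the closest work. We use its objective, its line-search conventions, and its scalar control law. Chen (2026) constructs a family of semialgebraic functions on $\mathbb R^4$ whose BFGS rates per trial, under a strong-Wolfe search, tend to one across the family. Each of those runs is still linearly convergent. Our example uses one convex function, already in two variables, and its runs need not obey any prescribed rate.

**Nonsmooth BFGS convergence.** Lewis & Overton (2013) analyze the bisection search on $|x|$. The function $|x|+y^2$ belongs to the family studied here. Lewis & Zhang (2015) give a linearly convergent run on it with exact line searches. Guo & Lewis (2018) observe linear convergence from random starts, in both iterations and evaluations, and conjecture that every Armijo–Wolfe run converges. Xie (2026) proves that conjecture within a general theorem for smooth-plus-homogeneous convex functions. That theorem gives no rate. Corollary 4.4 supplies a rate per evaluation for almost every start.

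**Matrix potentials.** Our upper bound builds on the trace–determinant method of Powell (1976) and Byrd & Nocedal (1989). For smooth problems, Jin et al. (2024) use that method to obtain a linear rate that is eventually independent of conditioning. Our determinant potential is a version of the S-divergence (Sra, 2016) with a singular reference matrix. The quantity $W$ in Appendix C is a relative of Xie's radial energy. The nested intervals and the covering argument follow the classical treatment of Liouville numbers.

## 3 THEORY: INITIALIZATION-SELECTED STALLS OFF THE ACTIVE LINE

Section 3.1 fixes the setting, Section 3.2 describes a stall that can be repeated, and Section 3.3 gives the lower bound. Proofs for this section and the next are in Appendices A–E.

### 3.1 PRELIMINARIES AND NOTATION

Write $\theta=(x,y)\in\mathbb R\times\mathbb R^{d-1}$ and $a=(1,0)$. For $u>0$ and $A\succ0$, let

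$$f(\theta)=f_u(x)+\tfrac12y^\top Ay,\qquad f_u(x)=\max\{x,-ux\}.\tag{1}$$

The family of Anonymous (2026) is the case $A=\mu I$. The minimum is $f(0)=0$. We call $\{y=0\}$ the *active line* and $\{x=0\}$ the *ridge*.

BFGS starts from $x_0\ne0$ and $H_0\succ0$. At each iterate it sets $g=\nabla f(\theta)$, $p=-Hg$, and $w=g^\top Hg$. A trial length $t$ receives one of three labels:

- $\mathsf A$, if $f(\theta+tp)\ge f(\theta)-c_1tw$;
- otherwise $\mathsf W$, if $\theta+tp$ is on the ridge or $\nabla f(\theta+tp)^\top p\le-c_2w$;
- otherwise $\mathsf S$, and the trial is accepted.

The search begins at $t=1$ with bracket $(0,\infty)$. Label $\mathsf A$ replaces the upper endpoint by $t$, and $\mathsf W$ replaces the lower one. The next trial is the midpoint, or $2t$ while the bracket is unbounded. A slash in a trace separates searches.

A subscript $+$ denotes the next iterate. With $s=tp$, $z=g_+-g$, $\kappa=s^\top z$, and $B=H^{-1}$, the update is

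$$B_+=B-\frac{gg^\top}{w}+\frac{zz^\top}{\kappa},\qquad \det B_+=\frac{\det B}{\tau},\qquad \tau:=\frac{t^2w}{\kappa}.\tag{2}$$

For $0\le c_1<c_2<1$, convexity makes the acceptable lengths a nonempty bounded open interval with at most one point removed. Every search therefore terminates. Iterates never lie on the ridge, so every run is infinite.

Let $v_N$ be the smallest value of $f$ among the first $N$ trial points, accepted or rejected. The lower and upper rates per trial are

$$\underline\rho=\liminf_{N\to\infty}v_N^{1/N},\qquad \overline\rho=\limsup_{N\to\infty}v_N^{1/N}.$$

The method is invariant under $y\mapsto A^{1/2}y$ when $H_0$ is transformed accordingly. All calculations are therefore made with $A=I$.

In the rest of this section we assume

$$2<u\le\tfrac52,\qquad 0\le c_1<\frac{u-2}{u},\qquad c_1<c_2<1.\tag{3}$$

This contains the positive-Armijo region of Anonymous (2026), apart from its upper edge $c_1=(u-2)/u$. The $m$th regime of that paper has trace $\mathsf{WS}/\mathsf A^m\mathsf S$ and starts at $\sigma_m^+a$, where

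$$\sigma_m^+=2-\frac{(u-1)q_m}{1-q_m},\qquad q_m=\frac{2^{1-m}u}{(u+1)^2}.\tag{4}$$

### 3.2 A SELF-RENEWING STALL

**Definition 3.1 (Primed pair).** For $d=2$, a pair $(y,H)$ is *$\eta$-primed* if

$$0<y^2<\eta H_{xx},\qquad |H_{xy}\,y|<\eta H_{xx},\qquad 1-\eta<B_{yy}<1.$$

**Proposition 3.2 (Stall and renewal).** *Assume (3), $d=2$, and $A=1$. There is $\eta>0$ with the following property. For every $\eta$-primed $(y,H)$ and every sufficiently large $n$, there are numbers $\alpha_n<\alpha_n'<0$ and an $\eta$-primed pair $(y',H')$ such that, for all $x\in[\alpha_n,\alpha_n')$:*

1. *From the state $(x,y,H)$, BFGS executes $\mathsf A^n\mathsf S/\mathsf S/\mathsf S$, with no trial on the ridge, and reaches $(x-\alpha_n',y',H')$.*
2. *In the first search, the accepted trial has the smallest value, and this value is at least $y^2/4$.*

*Moreover, $\alpha_n\to0$ and $y'\to0$ as $n\to\infty$.*

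*Remark 3.3 (Why the stall repeats).* The first search spends $n+1$ trials and barely changes $y$. The second learns the curvature in $y$. The third is nearly a Newton step, but leaves a nonzero residual $y'$. The final $x$-coordinates fill an interval ending at the ridge, while $(y',H')$ stays fixed. The length of the next stall can thus be chosen after its objective level is known.

### 3.3 ARBITRARILY SLOW STARTS NEAR EVERY REGIME OF THE HIERARCHY

**Theorem 3.4 (No evaluation bound holds for all starts).** *Assume (3), and let $d\ge2$, $A=I$, and $H_0=I$. Let $(\varphi_N)$ be any positive sequence tending to zero, and let $m\ge1$. Every neighborhood of $\sigma_m^+a$ contains uncountably many initializations for which*

$$v_N>\varphi_N\quad\text{for infinitely many }N.$$

*Their iterates converge to the minimizer, and none of their trials lies on the ridge.*

*Remark 3.5 (The limit of finite-horizon persistence).* Taking $\varphi_N=1/N$ gives $\overline\rho=1$, and $\varphi_N$ may decay as slowly as we like. Theorem 3.8 of Anonymous (2026) provides a ball around $\sigma_m^+a$ on which a fixed finite part of the trace persists. Under the assumptions above, no ball around that point supports any convergence bound per trial, even with a constant depending on the start. By rescaling, the same holds for $A=\mu I$ with $H_0=\operatorname{diag}(1,I/\mu)$.

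## 4 DIMENSION-FREE LIMITS ON THE EFFECT OF INITIALIZATION

Now let $u>0$ and $0<c_1<c_2<1$, and let $d$, $A\succ0$, and $H_0\succ0$ be arbitrary. **The letter $C$ denotes positive constants depending only on $(u,c_1,c_2)$.**

### 4.1 A BUDGET FOR ACCEPTED STEPS

In coordinates where $A=I$, define

$$J=\operatorname{diag}(0,I),\qquad M=B+J,\qquad e=(M^{-1})_{xx},\qquad T=\operatorname{tr}B_{yy},$$

$$\Psi=\ln\det(I+B_{yy})+\ln\det(I+H_{yy})-(d-1)\ln4.$$

We have $\Psi\ge0$, because $H_{yy}\succeq B_{yy}^{-1}$ and $(1+b)(1+1/b)\ge4$ for $b>0$. Write $f_k=f(\theta_k)$.

**Proposition 4.1 (Step budget).** *Let $\Gamma=1+\Psi_0+T_0+|\ln(e_0/f_0)|$. For every $k$,*

$$k+\Psi_k\le C\big(\Gamma+\ln(f_0/f_k)\big).$$

*This holds for any step lengths that satisfy the Armijo and weak-Wolfe conditions and keep the iterates off the ridge.*

*Remark 4.2 (Where dimension enters).* Dimension and conditioning affect only the one-time cost $\Gamma$. When $c_1>0$, the proposition also applies to the runs of Theorem 3.4. Their slowness comes entirely from rejected trials.

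### 4.2 EVALUATION COMPLEXITY AND THE EXCEPTIONAL SET

Let $x^{(N)}$ be the $x$-coordinate of the $N$th trial point.

**Theorem 4.3 (Distance to the ridge controls the rate).** *There is $C_*=C_*(u,c_1,c_2)$ such that every run with no trial on the ridge satisfies:*

1. *$\underline\rho\le\exp(-1/C_*)$.*
2. *If $L\ge1$ and $|x^{(N)}|\ge\exp(-LN)$ for all large $N$, then*
$$\exp(-L)\le\underline\rho\le\overline\rho\le\exp\big(-1/(C_*L)\big).$$

**Corollary 4.4 (Almost every start).** *Fix $d$, $A$, $H_0$, and $y_0$. For $L\ge1$, the bounds in Theorem 4.3(2) hold for all $x_0$ outside a set of Hausdorff dimension at most $(\ln4)/L$. In particular, almost every $x_0$ satisfies*

$$\exp(-2)\le\underline\rho\le\overline\rho\le\exp\big(-1/(2C_*)\big),$$

*and $\{x_0:\overline\rho=1\}$ has Hausdorff dimension zero.*

*Remark 4.5 (Sharpness of the example).* For $c_1>0$, Theorem 3.4 cannot be extended to a set of positive measure. Among runs that avoid the ridge, "infinitely many $N$" cannot become "all large $N$", and the starts cannot be placed on the active line (Appendix E). Almost every start reaches accuracy $\varepsilon$ in between $(\frac12-o(1))\ln(1/\varepsilon)$ and $(2C_*+o(1))\ln(1/\varepsilon)$ trials. The asymptotic cost ratio between two such starts is thus at most $4C_*$ in every dimension.

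## 5 DISCUSSION AND LIMITATIONS

The results concern full BFGS in exact arithmetic. A stall of length $n$ requires tuning $x$ on the scale $2^{-n}$, so the example limits possible guarantees and does not predict typical floating-point behavior. It also relies on bisection, and a search that interpolates function values could behave differently. We make no claim about L-BFGS off the active line.

The constant $C_*$ is not optimized. The dimension-free bounds are asymptotic, and the initial phase may dominate at moderate accuracy. We do not know whether $\underline\rho=\overline\rho$ for almost every start off the active line, or whether the slow starts are dense.

## 6 CONCLUSION

On a fixed regularized pinball loss with parameters satisfying (3), initialization can make BFGS violate any prescribed convergence bound per evaluation. With a positive Armijo parameter, linear convergence per evaluation fails only on a null set. For almost all starts, initialization changes the asymptotic cost by a bounded factor, independent of dimension and conditioning.

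## AI USE STATEMENT

This paper was written by an AI system. Its results rest on the proofs below, which have not been checked numerically or in a proof assistant.

## APPENDIX

Throughout, $g=(\gamma,y)$ with $\gamma\in\{1,-u\}$, and $z=(\Delta,s_y)$. A step is *crossing* if $x$ changes sign. Then $|\Delta|=1+u$, and otherwise $\Delta=0$. In both cases $\kappa=|\Delta||s_x|+|s_y|^2$.

We repeatedly use the following observation. Given $(y,H)$, the accepted length, and the signs of $x$ and $x_+$, the quantities $s$, $y_+$, and $H_+$ do not depend on $x$.

## A THE STALL-AND-RENEWAL CONSTRUCTION

**Planar update.** Write $E=H_{xx}$, $b=H_{xy}$, $S=H_{yy}$, $\delta=\det H$, and $\beta=B_{yy}=E/\delta$. Then $S=1/\beta+b^2/E$. The conditions $H_+z=s$ and $\delta_+=\tau\delta$ determine the symmetric matrix $H_+$:

$$E_+=\frac{s_x^2+\delta_+s_y^2}{\kappa},\qquad b_+=\frac{s_y(s_x-\delta_+\Delta)}{\kappa},\qquad S_+=\frac{s_y^2+\delta_+\Delta^2}{\kappa}.\tag{5}$$

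The secant equation and (2) also give

$$b_+\Delta=(1-S_+)s_y,\qquad \beta_+=\beta-\frac{y^2}{w}+\frac{s_y^2}{\kappa}.\tag{6}$$

**Choice of parameters.** By (3), $c_1<1/5$, and we can fix $\zeta\in(0,1/4]$ with $2+\zeta<(1-c_1)u$. We first take $\eta$ small in terms of $\zeta$, $u$, and $c_1$. We then fix a primed pair and let $n\to\infty$. Constants in $O(\eta)$ are absolute. All other asymptotic notation refers to $n\to\infty$.

For $x<0$ we have $g=(-u,y)$, so

$$p_x=uE-by=(u+O(\eta))E>0,\qquad w=\frac{p_x^2}{E}+\frac{y^2}{\beta}.$$

Define

$$\bar u=\frac{w}{p_x}=u+O(\eta),\qquad \bar\beta=\beta-\frac{y^2}{w}=1+O(\eta).$$

Note that $\bar\beta<1$. Put $\varepsilon=2^{-n}$ and $h=\varepsilon p_x/(1+u)$, and consider

$$x=(\sigma-1-u)h<0,\qquad \sigma\in[2-\zeta,2+\zeta].$$

All limits below are uniform in $\sigma$. Subscripts $1,2,3$ refer to the next three iterates.

**First search.** Along the ray,

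$$f(\theta+tp)-f(\theta)=-tw+(1+u)\max\{x+tp_x,0\}+\tfrac12t^2p_y^2.$$

Since $x+\varepsilon p_x=\sigma h$, the Armijo test at $\varepsilon$ reads $\sigma+O(\varepsilon)<(1-c_1)\bar u$, which holds. It fails at $2\varepsilon$, because

$$\sigma+1+u-2\bar u\ge\tfrac14-O(\eta)>0.$$

By convexity it fails at all larger trials. The slope at $\varepsilon$ is at least $(1+u-\bar u)p_x>0$. The trace is therefore $\mathsf A^n\mathsf S$, and the accepted trial has the smallest value. That value tends to $y^2/2$, which proves item 2.

We have $x_1=\sigma h$, $y_1\to y$, $\kappa\sim(1+u)^2h$, and $\delta_1=O(h)$. Equations (5) and (6) give

$$E_1\sim h,\qquad b_1=O(h),\qquad \beta_1\to\bar\beta,\qquad \delta_1\sim h/\bar\beta,\qquad S_1\to1/\bar\beta.$$

More precisely, $b_1=(1-S_1)hp_y/p_x$ by (6), and $yp_y=up_x-w$. Hence

$$\frac{E_1+b_1y_1}{h}\to a_1:=1+(1-1/\bar\beta)(u-\bar u)=1+O(\eta).$$

**Second search.** The new direction has $p_x\sim-a_1h$ and $p_y\to-y/\bar\beta$, and $w_1\to y^2/\bar\beta$. The unit trial has $x$-coordinate $(\sigma-a_1+o(1))h>0$.

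Its decrease divided by $w_1$ tends to $1-1/(2\bar\beta)>c_1$. Its slope divided by $w_1$ tends to $1/\bar\beta-1>0$. It is therefore accepted. This step does not cross, and $\tau\to\bar\beta$, so (5) gives

$$S_2=1,\qquad b_2=\frac{s_x}{s_y}\sim\frac{a_1\bar\beta h}{y},\qquad E_2\sim\delta_2\sim h,\qquad y_2\to\bar y:=(1-1/\bar\beta)y\ne0.$$

**Third search.** Now $p_y=-(b_2+y_2)$ and $p_x=-(E_2+b_2y_2)\sim-a_2h$, where $a_2=1+a_1(\bar\beta-1)=1+O(\eta)$. The unit trial is

$$x_3=(\sigma-\sigma_n^*)h,\qquad y_3=-b_2\ne0.$$

Here $\sigma_n^*$ is independent of $\sigma$ and tends to $a_1+a_2\in(2-\zeta,2+\zeta)$. Restrict $\sigma$ to $[2-\zeta,\sigma_n^*)$, so that $x_3<0$. We have $w_2\to\bar y^2$, the decrease tends to $\bar y^2/2$, and the slope at the trial tends to zero. The trial is accepted.

For this step, $\kappa\to\bar y^2$ and $\tau\to1$. Thus $E_3\sim\delta_3\sim h$, while $b_3$ and $y_3$ are $O(h)$. This gives the first two conditions of Definition 3.1. Finally,

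$$\beta_3=\frac{E_3}{\delta_3}=\frac{s_y^2+s_x^2/\delta_3}{s_y^2+(1+u)|s_x|}\to1,$$

and $\beta_3<1$ because $|s_x|/\delta_3\to a_2<1+u$. So $(y_3,H_3)$ is $\eta$-primed, and it does not depend on $\sigma$. Taking $\alpha_n=(1-\zeta-u)h$ and $\alpha_n'=(\sigma_n^*-1-u)h$ proves Proposition 3.2. ∎

## B ARBITRARILY SLOW INITIALIZATIONS

With $A=I$ and $H_0=I$, any two-dimensional subspace containing $a$ is invariant. We may therefore take $d=2$.

**Reaching the ridge along the active line.** On this line, let $\sigma=-x/p_x$ be the phase, and set

$$\Theta_+=\frac{u+1}{u+c_1},\qquad \Theta_-=\frac{u+1}{1+c_1u}.$$

Substitution in the line-search tests gives the following law (Anonymous, 2026, Proposition 3.1). For $\pm x>0$, a trial is $\mathsf W$ if $t\le\sigma$, is $\mathsf S$ if $\sigma<t<\Theta_\pm\sigma$, and is $\mathsf A$ otherwise. The next phase is $\frac{u+1}{u}(1-\sigma/t)$ from $x>0$, and $(u+1)(1-\sigma/t)$ from $x<0$.

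Accepted lengths $2$ and $2^{-m}$ thus send a phase $\sigma$ on the positive side to

$$\sigma''=\sigma_m^++(\sigma-\sigma_m^+)/q_m.$$

Since $q_m<2/9$, equation (4) gives $\sigma_m^+>11/7$. Suppose $\sigma\in(11/7,2)$ and $\sigma''\in(11/7,2]$. The first search is $\mathsf{WS}$, because $2/\Theta_+<54/35<11/7$. The intermediate phase is $\sigma'=2^{-m}(1-\sigma''/(u+1))<2^{-m}$, and (3) gives

$$1<2^m\Theta_-\sigma'=\frac{u+1-\sigma''}{1+c_1u}<2.$$

So the second search is $\mathsf A^m\mathsf S$. All of these decisions have strict margins.

Let $\bar x=\sigma_m^++q_m^R(2-\sigma_m^+)$, with $R$ so large that $\bar xa$ is interior to the given neighborhood. From $\bar xa$, the run executes $R$ copies of $\mathsf{WS}/\mathsf A^m\mathsf S$ and arrives at phase $2$. Trial $1$ is then rejected, and trial $2$ lands on the ridge and satisfies Armijo strictly.

**Entering a primed state.** Perturb the start to $(x_0,y_0)$. By continuity, every decision before the last trial persists. The last trial has $x$-coordinate $x_0-X(y_0)$, where $X$ is continuous and $X(0)=\bar x$. If this coordinate is negative, the slope there is positive and the trial is accepted.

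Hence there is a small $r_1>0$ such that, for all small $y_0$, every $x_0\in[X(y_0)-r_1,X(y_0))$ executes this same prefix. The final $x$-coordinates fill $[-r_1,0)$. All rejected trials of the prefix have values at least some $\bar v>0$.

We claim that the final pair is $\eta$-primed for small $y_0\ne0$. Every step of the prefix crosses the ridge. As $y_0\to0$, the quantities $E$, $w$, and $\kappa$ have positive limits. Also $\tau$ tends to $2/(1+u)$ or $2^{-m}u/(1+u)$, both less than one.

Suppose $y=O(y_0)$, $b=O(y_0^3)$, and $S,\beta=1+O(y_0^2)$, as holds initially. Then $s_y=-ty+O(y_0^3)$, and (6) gives

$$y_+=(1-t)y+O(y_0^3),\qquad \beta_+=\beta-(1-\tau)\frac{y^2}{w}+O(y_0^4).$$

Equation (5) gives $b_+=O(y_0)$. Therefore $S_+=1/\beta_++b_+^2/E_+=1+O(y_0^2)$, and (6) improves the estimate to $b_+=O(y_0^3)$. This closes the induction.

No accepted length in the prefix equals $1$. So at its end, $y/y_0$ has a nonzero limit and $(1-\beta)/y_0^2$ has a positive limit. This proves the claim. Fix such a $y_0$.

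**Nested intervals.** At stage $j$ we have a half-open interval $I_j$ of values $x_0$. They share their first $N^{[j]}$ decisions and reach the same primed pair $(y^{[j]},H^{[j]})$. Translation maps $I_j$ onto their current $x$-coordinates $[-r_j,0)$. The prefix provides stage $1$.

Apply Proposition 3.2 with $n$ so large that $|\alpha_n|<\min\{r_j,1/j\}$, $|y'|<1/j$, and

$$\varphi_{N^{[j]}+n}<\min\{\bar v,(y^{[j]})^2/4\}.\tag{7}$$

Let $I_{j+1}$ be the part of $I_j$ corresponding to $[\alpha_n,\alpha_n')$. Its closure lies in $I_j$, so $\bigcap_jI_j$ is nonempty.

Take $x_0$ in the intersection. Accepted values decrease. After the prefix, no rejected trial is better than the accepted trial of its own search. So $v_{N^{[j]}+n}$ is at least the right side of (7), for every $j$. The bounds on $\alpha_n$ and $y'$ give $f_k\to0$, and no trial lies on the ridge.

Each stage allows infinitely many choices of $n$, and different choices give different traces. There are thus uncountably many such starts, which proves Theorem 3.4. ∎

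## C ONE-STEP ESTIMATES

We now use the assumptions of Section 4. Define

$$\nu=\frac{\kappa}{tw}=\frac t\tau,\qquad D=\frac{tw}{f},\qquad \ell=\ln\frac f{f_+},\qquad Y=\frac{|y|^2}{w},\qquad W=\frac{x^2}{e},\qquad \hat w=g^\top M^{-1}g.$$

Note that $\kappa=\nu^2\tau w$. We write $\ln_+=\max\{\ln,0\}$. A state is *$x$-heavy* if $f_u(x)>f/2$. Otherwise it is *$y$-heavy*, and then $|y|^2\ge f$.

**Line-search bounds.** Wolfe gives $\nu\ge1-c_2$, and Armijo gives $c_1D\le\min\{1,\ell\}$. Also $f_+\ge f-tw+\frac12t^2|p_y|^2$, and $|x|,|x_+|,|y|^2,|y_+|^2\le Cf$. Hence

$$t|p_y|^2\le2(1-c_1)w,\qquad \kappa\le Cf,\qquad \tau\le CDf/w.\tag{8}$$

A crossing step has $\kappa\ge(1+u)|x|\ge f_u(x)$. A noncrossing step has $\nu=t|p_y|^2/w$, so

$$|\nu-1|\le q_0:=\max\{c_2,1-2c_1\}<1.$$

**Matrix bounds.** From (2) and $|s_y|^2\le\kappa$,

$$T_+\le T+1-Y,\qquad \det(I+(B_+)_{yy})\le2\det(I+B_{yy}).\tag{9}$$

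Since $M\succeq J$, the vector $(0,y)$ has $M^{-1}$-norm at most $|y|$. The triangle inequality gives $\big|\sqrt{\hat w}-|\gamma|\sqrt e\big|\le|y|$. Furthermore, $(g^\top s)^2/s^\top Ms\le\hat w\le w$ and $s^\top Ms\le t^2w+\kappa$. It follows that

$$e\le C(1+Y)w,\qquad \frac{\tau w}{1+\tau}\le\hat w\le C(e+f).\tag{10}$$

Next, $1/e$ is the minimum of the quadratic form $M$ over vectors $(1,v)$. The minimizer has $|v|^2\le1/e$. Testing $M_+\preceq M+zz^\top/\kappa$ on that minimizer, and testing $M_+$ on $s$, gives

$$\frac1{e_+}\le\frac3e+\frac{2\Delta^2}{\kappa},\qquad \frac{s_x^2}{e_+}\le s^\top M_+s\le2\kappa.\tag{11}$$

In particular, $W_+\le2x^2/e_++4\kappa$. Crossing steps have $|x_+|\le|s_x|$. Therefore

$$W_+\le6W+Cf\ \text{ for every step},\qquad W_+\le Cf\ \text{ for a crossing step}.\tag{12}$$

Finally, put $\Pi=2\ln\det M-\ln\det B$. The identities $\det M=\det(I+B_{yy})/e=\det B\,\det(I+H_{yy})$ give

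$$\Psi+(d-1)\ln4=\Pi+\ln e=2\ln\det(I+B_{yy})-\ln\det B-\ln e.\tag{13}$$

**Lemma C.1 (Noncrossing steps).** *There is $\delta_0\in(0,1]$, depending only on $c_1,c_2$, such that every noncrossing step satisfies*

$$\lambda:=\Pi-\Pi_+\ge\ln\frac{(1+\tau)^2}{4\tau}\ge0,\qquad \ln\frac{\hat w_+}{e_+}\le\ln\frac{\hat w}{e}-\delta_0+\frac\lambda{\delta_0}.$$

*Proof.* Here $z=Js$. Set

$$G=\Big(B-\frac{gg^\top}{w}\Big)+\Big(J-\frac{zz^\top}{\kappa}\Big),\qquad r=g+\frac z\nu,\qquad \chi=\frac{r^\top G^\dagger r}{(1+\tau)w},$$

where $G^\dagger$ is the pseudoinverse. Then $0\preceq G\preceq M$, the kernel of $G$ is $\mathbb Rs$, and $r^\top s=0$. Using $Ms=z-tg$ and $s^\top Ms=(1+\tau)\kappa$, expansion gives

$$M_+=G+\frac{2zz^\top}{\kappa},\qquad M=G+\frac{rr^\top}{(1+\tau)w}+\frac{(Ms)(Ms)^\top}{s^\top Ms}.$$

If a symmetric matrix $X$ has $Xs=0$, then $\det(X+vv^\top)=\det(X|_{s^\perp})(v^\top s)^2/|s|^2$. Applying this to both decompositions yields $\det M/\det M_+=(1+\tau)(1+\chi)/2$. With (2),

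$$\exp(\lambda)=\frac{(1+\tau)^2(1+\chi)^2}{4\tau}.\tag{14}$$

This proves the first assertion.

We have $g_+=r+(1-1/\nu)z$, $M_+^{-1}z=s/2$, and $r^\top M_+^{-1}r=r^\top G^\dagger r$. Thus $\hat w_+=\chi(1+\tau)w+(\nu-1)^2\tau w/2$. By (10),

$$\frac{\hat w_+}{\hat w}\le\frac{\chi(1+\tau)^2}{\tau}+\frac{q_0^2(1+\tau)}2\le3\exp(\lambda).\tag{15}$$

Since $e/e_+\le3$, the quantity $\ln(\hat w/e)$ increases by at most $\lambda+\ln9$.

As $\lambda\to0$, equation (14) forces $\tau\to1$ and $\chi\to0$. The middle expression in (15) then tends to $q_0^2$. Moreover,

$$M_+-M=\frac{(r-g)(r-g)^\top}{\tau w}-\frac{gg^\top}{w},\qquad \frac{gg^\top}{w}\preceq M,\qquad \frac{rr^\top}{w}\preceq\chi(1+\tau)M.$$

Hence $M_+\preceq(1+o(1))M$ and $e/e_+\le1+o(1)$, with errors controlled by $\lambda$ alone.

So there is $\lambda_0=\lambda_0(q_0)>0$ such that $\ln(\hat w/e)$ increases by at most $\ln q_0<0$ whenever $\lambda\le\lambda_0$. Choose $\delta_0\le\min\{1,-\ln q_0\}$ so small that $\lambda+\ln9\le\lambda/\delta_0-\delta_0$ for all $\lambda\ge\lambda_0$. ∎

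## D THE STEP BUDGET

Set $c=\delta_0^2/4$. Let $K\ge1$ be a parameter. Until $K$ is fixed at the end, constants $C$ do not depend on it. Define the nonnegative quantities

$$\Phi=\Psi+\ln\Big(1+\frac{Ke}{f}\Big)+cT,\qquad Q=\ln\Big(1+\frac W{Kf}\Big),\qquad \xi=\ln_+\frac f{Ke},\qquad V=\Phi+2Q.$$

**A bound for every step.** By (13), up to an additive constant,

$$\Phi=2\ln\det(I+B_{yy})-\ln\det B+\ln(1/e+K/f)+cT.$$

Equations (2), (9), and (11) give

$$\Phi_+-\Phi\le C+\ell-cY+\ln\Big[\tau\Big(3+\frac{2\Delta^2f}{K\kappa}\Big)\Big].$$

At a $y$-heavy state, $f/w\le Y$. By (8) and $\tau/\kappa=1/(\nu^2w)$, the expression in brackets is at most $CY(D+1/K)$.

At an $x$-heavy state, either $\Delta=0$ or $\kappa\ge f/2$. By (8) and (10), the expression is at most $C\tau\le C(1+Y)KD\exp(\xi)$.

Both $D+1/K$ and $KD$ are at most $(1+K^2D)/K$. Using $\ln(1+Y)\le cY+C$ and $c_1D\le\ell$, we obtain

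$$\Phi_+-\Phi\le C-\ln K+CK^2\ell+\xi\,\mathbf 1_{x\text{-heavy}}.\tag{16}$$

The role of $Q$ is to pay for the last term. From (12) and the definitions:

- (a) $Q_+\le Q+\ell+C$ at every step.
- (b) $Q_+\le\ell+C$ if the step crosses or $\xi_+=0$. In the latter case, $W_+/(Kf_+)\le x_+^2/f_+^2\le C$.
- (c) $\xi\le Q+C$ at an $x$-heavy state, since there $f\le C|x|$.

**Blocks.** Fix $k\ge1$ and divide steps $0,\dots,k-1$ into consecutive blocks. Suppose a block starts at $i$. If state $i$ is $y$-heavy or $\xi_i=0$, the block is that single step. Then (16) and (a) give

$$V_{i+1}\le V_i+C-\ln K+CK^2\ell_i.\tag{17}$$

Otherwise the block ends at the first step $j\ge i$ that crosses, has $\xi_{j+1}=0$, or has $j=k-1$. Steps $i,\dots,j-1$ do not cross, and $\xi_i,\dots,\xi_j$ are positive. Put $\Lambda=\sum_{l=i}^{j-1}\lambda_l$ and $\Sigma=\sum_{l=i}^{j-1}Y_l$. By (9) and (13),

$$\Phi_j-\Phi_i\le-\Lambda+\ln(e_j/e_i)+\ln2+c(j-i)-c\Sigma.$$

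Also $\ln(e_j/e_i)+\xi_j=\ln(f_j/(Ke_i))\le\xi_i$. Adding (16) for step $j$ gives

$$\Phi_{j+1}-\Phi_i\le-\Lambda-c\Sigma+c(j-i)+\xi_i+C-\ln K+CK^2\ell_j.\tag{18}$$

**Length of a block.** Suppose $j>i$. By (10) and the first assertion of Lemma C.1,

$$\ln\frac{\hat w_i}{e_i}\le\ln K+\xi_i+C,\qquad -\ln\frac{\hat w_{j-1}}{e_{j-1}}\le\lambda_{j-1}+\ln(1+Y_{j-1})+C.$$

Summing the second assertion over steps $i,\dots,j-2$ therefore gives

$$\delta_0(j-i)\le\Lambda/\delta_0+\ln K+\xi_i+\ln(1+Y_{j-1})+C.$$

Multiply by $\delta_0/2\le1/2$ to get

$$2c(j-i)\le\Lambda+c\Sigma+\xi_i+\tfrac12\ln K+C.$$

This also holds when $j=i$. Substituting it in (18) and using (c), we find

$$\Phi_{j+1}\le V_i-c(j-i)+C-\tfrac12\ln K+CK^2\ell_j.\tag{19}$$

Except possibly for the last block, (b) applies. The left side of (19) can then be replaced by $V_{j+1}$ after enlarging $C$.

**Summation.** Fix $K$ so large that $C-\frac12\ln K\le-c$ for the constants in (17) and (19). Summing over the blocks gives

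$$ck+\Phi_k\le V_0+C\ln(f_0/f_k).$$

We have $\Psi_k\le\Phi_k$. Since $W_0/f_0\le Cf_0/e_0$, we also have $V_0\le C\Gamma$. This proves Proposition 4.1. ∎

## E TRIAL COUNTS AND THE EXCEPTIONAL SET

Let $n_k$ be the number of trials in search $k$. Put $N_k=\sum_{i<k}n_i$ and $Z_k=\ln(f_0/f_k)$. We write $U_k\lesssim U_k'$ for $U_k\le CU_k'+C_0$. The additive constant $C_0$ may depend on the run and on $L$, but not on $k$. Proposition 4.1 and (9) give

$$k+\Psi_k+T_{k+1}+\sum_{i\le k}Y_i\lesssim Z_k.\tag{20}$$

**Lemma E.1 (One search).** *A search with no trial on the ridge uses at most $C(1+Y+|\ln\tau|)$ trials.*

*Proof.* Let $t$ be the accepted length and $F(\alpha)=f(\theta+\alpha p)$. From $w=-\gamma p_x-y^\top p_y$ and (8), we get $|\gamma p_x|\le w(1+\sqrt{2Y/t})$. At every differentiability point $\alpha\le2t$, therefore,

$$F'(\alpha)+w\le(1+u)|p_x|+\alpha|p_y|^2\le Cw\big(1+\sqrt{Y/t}\big).\tag{21}$$

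At $\alpha=t$ this says $\nu\le C(1+\sqrt{Y/t})$. Use this bound and $t=\tau\nu$ when $t\ge1$, and use $t\ge(1-c_2)\tau$ when $t<1$. In both cases,

$$|\ln t|\le|\ln\tau|+C(1+Y).$$

If the search only doubles or only halves, it uses $1+|\log_2t|$ trials. Otherwise $t$ is the midpoint of a bracket $[\alpha,\alpha']$ with $\alpha'\le2\alpha$, where $\alpha$ received $\mathsf W$ and $\alpha'$ received $\mathsf A$. The number of trials is then at most

$$4+|\log_2t|+\log_2\frac{\alpha}{\alpha'-\alpha}.$$

Because trial $\alpha$ is off the ridge, $F'(\alpha)\le-c_2w$. Convexity gives $F(\alpha)\le F(0)-c_2w\alpha$, while $F(\alpha')\ge F(0)-c_1w\alpha'$. Subtracting and using convexity again,

$$(c_2-c_1)w\alpha\le(\alpha'-\alpha)\big(F'(\alpha')+w\big).$$

Now (21) bounds $\alpha/(\alpha'-\alpha)$ by $C(1+\sqrt{Y/t})$, and the lemma follows. ∎

**Lemma E.2 (Expanding steps).** *$\sum_{i\le k}\ln_+\tau_i\lesssim Z_k$.*

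*Proof.* We show that every step satisfies

$$\max\{1,\tau\}\,(1+W_+/f)\le C(1+Y)(1+W/f).\tag{22}$$

If $\tau\le4(1+Y)$, this follows from (12). Otherwise $|p_y|^2\le\kappa/t^2=w/\tau$ gives $|y^\top p_y|\le w/2$, so $|\gamma p_x|\ge w/2$. By (10) and (11),

$$e_+\ge\frac{s_x^2}{2\kappa}=\frac{\tau p_x^2}{2w}\ge\frac{\tau e}{C(1+Y)}.$$

Thus $W_+\le C(1+Y)W/\tau+Cf$. It remains to note that $\tau\le Cf/w\le C(1+Y)(1+W/f)$. This follows from $f/w\le Y$ at a $y$-heavy state, and from (10) and $f\le C|x|$ at an $x$-heavy state.

Take logarithms in (22) and sum over $i\le k$. For $i<k$ use

$$\ln(1+W_{i+1}/f_{i+1})\le\ln(1+W_{i+1}/f_i)+\ell_i,$$

and discard the nonnegative term $\ln(1+W_{k+1}/f_k)$. The result follows from (20). ∎

**Proof of Theorem 4.3.** By (2),

$$\sum_{i\le k}|\ln\tau_i|=2\sum_{i\le k}\ln_+\tau_i+\ln\frac{\det B_{k+1}}{\det B_0}.$$

Also $\ln\det B\le\ln\det M\le T-\ln e$. The two lemmas and (20) give

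$$N_{k+1}\lesssim Z_k+\ln_+(1/e_{k+1}).\tag{23}$$

Call a step a *drop* if $2\Delta^2/\kappa>1/e$. By (11), any other step has $1/e_+\le4/e$. A drop crosses the ridge and satisfies

$$\frac1{e_+}\le\frac{8\Delta^2}{\kappa}\le\frac C{|x|}.\tag{24}$$

We claim that $\ln_+(1/e_i)\lesssim Z_i$ at every drop $i$. If the state is $x$-heavy, then $e>\kappa/(2\Delta^2)\ge f/C$, which suffices. If it is $y$-heavy, then (2), (9), (13), and (24) give

$$0\le\Psi_+\le\Psi+\ln\frac{4\tau e}{e_+}\le\Psi+\ln\frac{Ce}{w}\le\Psi+\ln\frac{CeY}{f}.$$

So $\ln(1/e_i)\le\ln(1/f_i)+\Psi_i+Y_i+C$, and (20) proves the claim. By (23),

$$N_i\lesssim Z_i\quad\text{at every drop }i.\tag{25}$$

If there are only finitely many drops, then $\ln(1/e_k)\le k\ln4+C_0$, and $N_k\lesssim Z_k$ for all $k$. In either case this last bound holds for infinitely many $k$. Since $v_{N_k}\le f_0\exp(-Z_k)$, part 1 follows.

Under the hypothesis of part 2, $\ln(1/|x_i|)\le LN_i+C_0$ for every $i$. Let $i$ be the last drop with $i\le k$. Equations (20), (24), and (25) give

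$$\ln(1/e_{k+1})\le(k-i)\ln4+LN_i+C_0\lesssim LZ_k.$$

The final bound also holds if there has been no drop. So (23) gives $N_{k+1}\lesssim LZ_k$. For $k\ge1$ and $N_k\le N<N_{k+1}$, we conclude that

$$v_N\le f_0\exp(-Z_k)\le f_0\exp\Big(-\frac{N-C_0}{CL}\Big).$$

For the lower bound, every trial value is positive, and the $N$th is at least $\min\{1,u\}\exp(-LN)$ for large $N$. ∎

For a run on the active line, $|x_i|\ge f_i/C$. If it avoids the ridge, (23) and (24) directly give $N_{k+1}\lesssim Z_k$, and hence $\overline\rho\le\exp(-1/C)$. This justifies the statement about the active line in Remark 4.5.

**Proof of Corollary 4.4.** Record the sign of $x_0$. For each trial, record one of four outcomes: $\mathsf A$, $\mathsf W$, acceptance with $x>0$, or acceptance with $x<0$. With $(y_0,H_0)$ fixed, the record of the first $N-1$ trials determines every gradient at an iterate, every matrix, and every bracket up to trial $N$. It therefore determines $x^{(N)}-x_0$, which takes at most $4^N$ values.

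It follows that only countably many $x_0$ ever produce a trial on the ridge. It also follows that $\{x_0:|x^{(N)}|<\exp(-LN)\}$ is covered by $4^N$ intervals of length $2\exp(-LN)$. For $\alpha>(\ln4)/L$,

$$\sum_N4^N\big(2\exp(-LN)\big)^\alpha<\infty.$$

The points belonging to infinitely many of these sets thus have Hausdorff dimension at most $(\ln4)/L$. Outside this set and the countable set above, Theorem 4.3(2) applies. Taking $L=2>\ln4$ gives the almost-everywhere statement. A start with $\overline\rho=1$ is exceptional for every $L$, so the set of such starts has dimension zero. ∎
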